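# Best-Subset Selection in Poisson Regression: A Freezing Transition for the Splicing Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for variable selection require the signal to be strong enough. We ask whether it can be too strong. For Poisson regression with Gaussian predictors, fixed sparsity and polynomially many variables, we show that the splicing algorithm ABESS has a sharp threshold at $\|\beta^*\|=\sqrt{2\log n}$. Below the threshold it recovers the support, and the minimum signal it needs has the best exponent possible for any procedure. Above the threshold it is inconsistent, although the best subset is still the true one. Enlarging a single coefficient can drive its success probability from one to zero. The cause is the freezing of the random energy model: a few counts carry almost all of the Fisher information, and noise variables can imitate any pattern on so few rows. One inexpensive extra path of candidate models restores recovery, with the optimal exponent, on both sides of the threshold.

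## 1 Introduction

Poisson regression is the standard generalized linear model (GLM) for counts. We observe independent pairs $(x_i,y_i)$, $i\le n$, with
$$x_i\sim N(0,I_p),\qquad y_i\mid x_i\sim\mathrm{Poisson}(\mu_i),\qquad \mu_i=e^{x_i^\top\beta^*}.$$
The vector $\beta^*$ has an unknown support $\mathcal A^*$ of size $s^*$. Best-subset selection minimizes
$$l_n(\beta)=\sum_{i=1}^n\big(e^{x_i^\top\beta}-y_ix_i^\top\beta\big)\quad\text{subject to}\quad\|\beta\|_0\le s.$$

The splicing technique avoids enumeration by exchanging weak active variables for promising inactive ones. It was introduced for linear models by Zhu et al. (2020) and extended to GLMs by Zhu et al. (2023). The theory in the latter paper requires the variance function to lie between two positive constants. Its authors report that the algorithm also succeeds for Poisson responses, and they explain this by noting that their sub-Gaussian error assumption can be weakened. Their Poisson experiments use $\|\beta^*\|=\sqrt3$, whereas their logistic experiments use $\|\beta^*\|\approx26$.

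The other guarantees we know do not determine what happens to splicing as the norm grows. The exact-sparsity guarantee of Zhu et al. (2024) needs a restricted condition number of at most $1.49$. Rank-based splicing (Tang et al., 2023) does not specify the link, but its guarantee needs squared rank-regression coefficients of order at least $\sqrt{\log p/n}$. Lee, Chae and Martin (2024) prove Bayesian selection consistency for Poisson models with growing sparsity, and verify their main condition for Gaussian designs when $\|\beta^*\|$ is bounded. Jia, Xie and Xu (2017) observe numerically that the Poisson LASSO solver often fails to converge when the coefficients are scaled up. Lerasle and Roche (2026) study the unpenalized likelihood estimator under Gaussian design, and show that the order of its existence threshold does not depend on the signal strength.

A separate literature concerns sums such as $\sum_i\mu_i$, which is the partition function of the random energy model (Derrida, 1981). This sum obeys a law of large numbers below $\|\beta^*\|=\sqrt{2\log n}$, and a few terms dominate it above that level (Ruelle, 1987; Ben Arous, Bogachev and Molchanov, 2005). The same boundary governs importance sampling (Chatterjee and Diaconis, 2018). These facts about the weights are classical. Our subject is their effect on variable selection.

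### 1.1 Our Question and Contributions

Does splicing remain consistent when the signal becomes stronger? Write $\|\beta^*\|\approx\rho\sqrt{2\log n}$ and
$$\psi=\psi(\rho)=\begin{cases}1+\rho^2,&\rho\le1,\\ 2\rho,&\rho\ge1.\end{cases}$$
Our answer has four parts.

- The smallest coefficient that any procedure can select has size $n^{-\psi/2+o(1)}$. Statistically, a stronger signal always helps.
- For $\rho<1$, ABESS attains this limit. This range includes variances that grow polynomially in $n$ and coefficients polynomially smaller than $n^{-1/2}$.
- For $\rho>1$, ABESS is inconsistent. In high enough dimension this holds for every direction of $\beta^*$. Even for $p\le n$, there are vectors for which it fails with probability tending to one.
- Adding a least-squares path, computed from the $\log^2n$ largest counts, attains the limit for every $\rho$.

These results do not contradict the theorems of Zhu et al. (2023), whose variance assumption fails here. They locate the norm up to which that paper's consistency conclusion extends to Poisson regression.

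### 1.2 Organization and Notations

Section 2 describes the algorithms. Section 3 states the results and outlines the arguments, and Section 4 concludes. Complete proofs are in the Supplementary Material.

The design matrix is $X$, with columns $X_j$, and $\|\cdot\|$ is the Euclidean norm. Variables outside $\mathcal A^*$ are *noise variables*. The vector $\beta|_{\mathcal A}$ agrees with $\beta$ on $\mathcal A$ and vanishes elsewhere. We put
$$L=\log n,\quad B=\|\beta^*\|,\quad \beta_{\min}=\min_{j\in\mathcal A^*}|\beta_j^*|,\quad t(\mathcal A)=\sum_{j\notin\mathcal A}\beta_j^{*2}.$$
"With high probability" means with probability tending to one. The letters $c,C$ denote positive constants, and $\delta$ denotes a quantity of the form $n^{-c}$. All three may change from line to line.

## 2 Algorithm

### 2.1 Splicing Method for Poisson Regression

For an active set $\mathcal A$, let $\hat\beta_{\mathcal A}$ minimize $l_n$ over vectors supported on $\mathcal A$, and let $\hat\mu_i$ be the fitted means. The gradient and the diagonal of the Hessian are
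$$d_j=\sum_i(\hat\mu_i-y_i)x_{ij},\qquad H_j=\sum_i\hat\mu_ix_{ij}^2.$$
Zhu et al. (2023) rank active variables by the backward sacrifice $\xi_j=H_j\hat\beta_{\mathcal A,j}^2$, and inactive variables by the forward sacrifice $\zeta_j=d_j^2/H_j$. Algorithms 1 and 2 are theirs.

> **Algorithm 1 (splicing at size $s$).** For $k=1,\dots,\min(k_{\max},s)$, form a candidate set by exchanging the $k$ active variables with smallest $\xi_j$ for the $k$ inactive variables with largest $\zeta_j$. Move to the first candidate whose refitted loss is lower by more than $\tau_s$. Repeat until no candidate is accepted.

### 2.2 Adaptive Best-Subset Selection

The size is chosen by a generalized information criterion (Fan and Tang, 2013),
$$F(\mathcal A)=l_n(\hat\beta_{\mathcal A})+|\mathcal A|\log p\,\log\log n.$$

> **Algorithm 2 (ABESS).** Put $\hat{\mathcal A}_0=\varnothing$. For $s=1,\dots,s_{\max}$, add to $\hat{\mathcal A}_{s-1}$ the variable with largest $|d_j|$ (the *forward step*), and run Algorithm 1 from the resulting set to obtain $\hat{\mathcal A}_s$. Return the $\hat{\mathcal A}_s$ with smallest $F$.

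Our modification supplies a second list of candidates, in which the largest counts receive equal weight.

> **Algorithm 3 (ABESS with a log-count path).**
> 1. Keep the $m=\lceil L^2\rceil$ observations with the largest counts.
> 2. On these rows, run $\min(s_{\max},m)$ steps of orthogonal matching pursuit with response $\log\max(y_i,1)$. Each step adds the column with the largest absolute inner product with the residual and refits by least squares.
> 3. Among these sets and those of Algorithm 2, return the one with smallest $F$, computed on all observations.

## 3 Theoretical Guarantees

### 3.1 Assumptions

The vector $\beta^*$ may depend on $n$. We assume the following throughout.

**(C1)** $s^*\ge1$ is fixed, $\log p/\log n\to a\in(0,\infty)$, and $B/\sqrt{2\log n}\to\rho\in[0,\infty)$.

**(C2)** $s^*\le s_{\max}\le\min(p/2,n^{1/4})$. The parameters $k_{\max}\ge1$ and $\tau_s\ge0$ are arbitrary.

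The recovery results also use a minimum signal condition.

**(C3)** $\beta_{\min}^2\ge n^{-\psi+\epsilon}$ for some fixed $\epsilon>0$.

### 3.2 Statistical Guarantees: Support Recovery

We first show that the best subset is the right target at every signal strength, and that the exponent in (C3) cannot be improved.

**Theorem 1.** (i) *Under (C3), with high probability $\mathcal A^*$ is the unique minimizer of $F$ among sets of size at most $s_{\max}$.*

(ii) *Suppose instead that $\beta_{\min}^2\le n^{-\psi-\epsilon}$ for some $\epsilon>0$. Obtain $\beta'$ by moving a smallest nonzero entry of $\beta^*$ to a noise coordinate. The total variation distance between the laws of the data under $\beta^*$ and $\beta'$ tends to zero, so no procedure is consistent at both.*

**Theorem 2 (Consistency below the threshold).** *If $\rho<1$ and (C3) holds, Algorithm 2 returns $\mathcal A^*$ with high probability.*

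### 3.3 Computational Properties: Freezing and Its Remedy

By Theorem 1, any failure under (C3) is a failure of the search. There are two mechanisms. The first acts at the start of the path.

**Theorem 3 (Failure in every direction).** *There is a constant $a_0$, depending only on $s^*$, such that for $\rho>1$ and $a\ge a_0$,*
$$\liminf_{n\to\infty}\mathbb P\big(\hat{\mathcal A}_s\cap\mathcal A^*=\varnothing\text{ for all }s\le s^*\big)\ge\kappa(\rho,s^*)>0.$$
*Moreover, $\kappa(\rho,s^*)\to1$ as $\rho\to\infty$.*

Thus, for $a\ge a_0$, $\rho\ne1$ and any $\beta^*$ satisfying (C3), Algorithm 2 is consistent if and only if $\rho<1$.

The second mechanism acts near the solution and is present for every $a>0$. Fix $\epsilon>0$. Call $\mathcal A$ *nearly complete* if $|\mathcal A|\le s^*$ and $0<t(\mathcal A)\le n^{-\epsilon}$.

**Theorem 4 (Nearly complete models are traps).** *Let $\rho>1$ and $\beta_{\min}\ge n^{-1/2}$. The following hold with high probability.*

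(i) *At every nearly complete set, at least $p^{1-o(1)}$ noise variables have a larger forward sacrifice than every omitted true variable.*

(ii) *A run of Algorithm 1 or 2 that visits a nearly complete set does not return $\mathcal A^*$.*

(iii) *If $a\le1$ and some singleton is nearly complete, Algorithm 2 does not return $\mathcal A^*$.*

Theorems 2 and 4 give a zero–one law in a model with two true variables.

**Corollary 1.** *Let $p=n$ and $\beta^*=(\rho\sqrt{2\log n},\,n^{-1/4},\,0,\dots,0)^\top$. The probability that Algorithm 2 returns $\mathcal A^*$ tends to $1$ if $0<\rho<1$, and to $0$ if $\rho>1$.*

**Remark 1.** Theorem 3 needs a condition on $a$, and its probability cannot be raised to one. When $s^*=1$, Step 6 in Section S5 shows that the first forward step succeeds if $a\max_i\mu_i/\sum_i\mu_i$ stays below a constant smaller than one. By Lemma S2, it therefore succeeds with high probability when $a\le1$, and with probability bounded away from zero for every $a$.

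Neither mechanism is an obstacle to fast selection in general.

**Theorem 5 (Recovery at every strength).** *For every $\rho\ge0$, under (C3), Algorithm 3 returns $\mathcal A^*$ with high probability.*

### 3.4 A Sketch of the Proofs

For $\rho<1$, moments of an order slightly above one show that gradients and losses follow their population values. The forward steps then pick true variables in nearly decreasing order of size, and splicing cannot undo this.

For $\rho>1$, the $k$-th largest mean carries a fraction of order $k^{-\rho}$ of the total. In Theorem 3, each forward step chooses a noise column with one very large entry, located at the largest count not yet fitted. Because $\zeta_j$ divides by $H_j$, splicing then proposes columns that nearly vanish on the fitted rows. Every such exchange is rejected.

In Theorem 4, $\zeta_j$ is essentially a squared cosine between $X_j$ and the fitting error, in the inner product weighted by the means. The score equations make this error almost orthogonal to constants. An omitted true column has a weighted mean that does not average out, which limits its cosine. Among the noise columns, many reproduce the error on the heavy rows and so have larger cosines.

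## 4 Conclusion and Discussion

In Poisson regression with Gaussian design, the consistency of splicing requires an upper bound on the signal as well as a lower bound. In terms of sample size, the boundary is $n\approx e^{\|\beta^*\|^2/2}$. The obstruction comes from the unequal variances, and the Poisson errors are negligible in both failure proofs. The boundary is not remote, since $\sqrt{2\log n}\approx4$ at $n=3000$. Our statements are asymptotic, however, and we have not measured the transition in finite samples.

We have not treated growing sparsity, correlated predictors, an intercept, or Algorithm 2 at $\rho=1$. We have also not optimized $a_0$.

## Supplementary Material: Proofs

Put $u=\beta^*/B$, $g_i=x_i^\top u$ and $z_i=x_i-g_iu$. Relabel the rows so that $g_1>\dots>g_n$. The $z_i$ are independent $N(0,I-uu^\top)$ vectors, independent of $(g,y)$. Let
$$M=\sum_i\mu_i,\qquad \pi_i=\mu_i/M,\qquad W=y-\mu,\qquad \phi(v)=e^v-1-v.$$
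We use the identity
$$l_n(\beta^*+h)-l_n(\beta^*)=\sum_i\mu_i\phi(x_i^\top h)-W^\top Xh \tag{1}$$
and the elementary bounds
$$\phi(v)\ge\max\Big\{\frac{v^2}{2+|v|},\ |v|-1,\ (e^{v/2}-1)^2\Big\}. \tag{2}$$
Up to an additive constant, $l_n(\beta)$ equals $D(\beta)=\sum_iD_i(\beta)\ge0$. Here $D_i=y_i\phi(x_i^\top\beta-\log y_i)$ if $y_i\ge1$, and $D_i=e^{x_i^\top\beta}$ otherwise.

### S1 Two lemmas

**Lemma S1.** *Fix $K$ and $c>0$. The following hold with high probability.*

(a) $\max|x_{ij}|\le C\sqrt L$, $\ M=n^{\psi+o(1)}$, *and* $\|W\|+\|X^\top W\|_\infty\le n^{\psi/2+o(1)}$.

(b) *Consider a family of at most $2n$ row sets determined by $(g,y)$. For every set $I$ in the family, every $k\le|I|/L$ and every $k$-sparse $h$,*
$$\frac1{|I|}\sum_{i\in I}(x_i^\top h)^2=\Big(1+O\big(\sqrt{kL/|I|}\big)\Big)\Big\{\|h-uu^\top h\|^2+\frac{(u^\top h)^2}{|I|}\sum_{i\in I}g_i^2\Big\}.$$

(c) *Every $K$-sparse $h$ satisfies* $\sum_i\mu_i(x_i^\top h)^2\ge n^{\psi-o(1)}\|h\|^2$.

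(d) *Every $K$-sparse $h$ with $\|h\|\ge n^{c-\psi/2}$ satisfies*
$$l_n(\beta^*+h)-l_n(\beta^*)\ge n^{\psi-o(1)}\frac{\|h\|^2}{1+\|h\|}.$$

*Proof.* We begin with (b). Condition on $(g,y)$. For a given support, $h-uu^\top h$ ranges over a subspace of dimension at most $k$, on which the $z_i$ are standard Gaussian. The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=C\sqrt{kL}$. With the same probability, the projection of $\sum_Ig_iz_i$ on the subspace has norm at most $2x(\sum_Ig_i^2)^{1/2}$, which controls the cross term. A union bound over supports, $k$ and $I$ gives (b).

Let $\rho'=\min(\rho,1)$, and let $I$ consist of the first $\min(\lfloor n/4\rfloor,\lceil L^2n^{1-\rho'^2}\rceil)$ rows. On $I$ we have $g_i\ge1/2$ and $g_i\ge(\rho'-o(1))\sqrt{2L}$, so $\mu_i\ge n^{2\rho\rho'-o(1)}$. Since $1-\rho'^2+2\rho\rho'=\psi$, this gives the lower bound on $M$. With (b), it also gives (c).

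The upper bound on $M$ is Markov's inequality. It is applied to $M$ if $\rho\le1$, and to $M^{1/\rho}\le\sum_i\mu_i^{1/\rho}$ if $\rho>1$. The bound on $x_{ij}$ is a union bound. Given $X$, the means of $\|W\|^2$ and $(X_j^\top W)^2$ are at most $CLM$, which handles $\|W\|$ and the true columns. The noise columns are independent of $W$, so they all satisfy $|X_j^\top W|\le C\sqrt L\|W\|$. This proves (a).

Finally, (2), (a) and (c) bound the sum in (1) below by $n^{\psi-o(1)}\|h\|^2/(1+\|h\|)$. The remaining term is at most $n^{\psi/2+o(1)}\|h\|$, which is of smaller order. ∎

Write $\bar\Phi(g_k)=\Gamma_k/\Gamma_{n+1}$, where $\bar\Phi$ is the Gaussian tail and the $\Gamma_k$ are partial sums of independent standard exponential variables. This is the usual representation of uniform order statistics. The next lemma is a quantitative form of the classical description of the frozen phase.

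**Lemma S2.** *Let $\rho>1$. The following hold with high probability.*

(a) *For all $j<k$, $\ \mu_k/\mu_j\le(\Gamma_j/\Gamma_k)^{\rho-o(1)}$. If $k\le L^2$, then also $\mu_k/\mu_j\ge(\Gamma_j/\Gamma_k)^{\rho+o(1)}$.*

(b) *Uniformly in $k\le L^2$, $\ \pi_k=L^{o(1)}k^{-\rho}$ and $\sum_{i>k}\pi_i\le L^{o(1)}k^{1-\rho}$.*

(c) $\sum_k\pi_k(g_k/g_1-1)^2\le L^{-2+o(1)}$ *and* $\|W\|_1\le n^{\rho+1/2+o(1)}$.

*Proof.* The quantity $\log(\Gamma_k/\Gamma_j)$ is the integral of the Gaussian hazard rate over $[g_k,g_j]$. The hazard rate at $x$ is increasing and asymptotic to $x$, and $g_k\sim\sqrt{2L}$ uniformly for $k\le L^2$. Since $\log(\mu_j/\mu_k)=B(g_j-g_k)$, part (a) follows.

By the strong law, with high probability $k/\log L\le\Gamma_k/\Gamma_1\le k\log L$ for all $k$. Substituting in (a) and summing gives (b).

For (c), note that $1-g_k/g_1=\log(\mu_1/\mu_k)/(Bg_1)$ and $Bg_1\asymp L$. If $(1-c)\rho>1$, then
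$$\sum_k\frac{\mu_k}{\mu_1}\log^2\frac{\mu_1}{\mu_k}\le C\sum_k\Big(\frac{\mu_k}{\mu_1}\Big)^{1-c}\le L^{o(1)}.$$
The last claim follows from $\|W\|_1\le\sqrt n\|W\|$. ∎

### S2 Proof of Theorem 1

*Existence of the fits.* This step does not use (C3). Let $\|\beta\|_0\le s_{\max}$ and $D(\beta)\le D(0)\le n^C$. By (2), $e^{x_i^\top\beta}\le n^C$ for all $i$, and $|x_i^\top\beta|\le n^C$ whenever $y_i\ge1$. With high probability the set $\{i:y_i\ge1,\ g_i\ge1/2\}$ has at least $n/10$ elements. Lemma S1(b), applied to it, gives $\|\beta\|\le n^C$. So every $\hat\beta_{\mathcal A}$ exists, is unique by strict convexity, and obeys these bounds.

*Large models.* We use the standard discretization of the likelihood ratio (compare Barron and Cover, 1991). By the bounds above, rounding $\hat\beta_{\mathcal A}$ to a grid of mesh $n^{-C'}$ changes $l_n$ by at most one. There are at most $n^{Ck}$ relevant grid points with at most $k$ nonzero entries. For fixed $\beta$, the likelihood ratio $e^{l_n(\beta^*)-l_n(\beta)}$ has mean one. Markov's inequality and a union bound therefore give, for all nonempty $\mathcal A$ of size at most $s_{\max}$,
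$$l_n(\hat\beta_{\mathcal A})\ge l_n(\beta^*)-C|\mathcal A|L\ge l_n(\hat\beta_{\mathcal A^*})-C|\mathcal A|L.$$
If $|\mathcal A|>s^*$, then $|\mathcal A|\le(s^*+1)(|\mathcal A|-s^*)$. Since $\log p\log\log n\gg L$, we obtain $F(\mathcal A)>F(\mathcal A^*)$.

*Small models.* If $|\mathcal A|\le s^*$ and $\mathcal A\ne\mathcal A^*$, then $\|\hat\beta_{\mathcal A}-\beta^*\|\ge\beta_{\min}$. Lemma S1(d) and (C3) give $l_n(\hat\beta_{\mathcal A})\ge l_n(\beta^*)+n^c$. This excess is larger than any saving in the penalty, which proves (i).

For (ii), let $\mu_i'$ be the means under $\beta'$. Given $X$, the Hellinger affinity of the two laws is $\exp\{-\frac12\sum_i(\sqrt{\mu_i}-\sqrt{\mu_i'})^2\}$. With high probability the sum is at most $CLM\beta_{\min}^2\to0$. ∎

### S3 Proof of Theorem 2

*Step 1: population fits.* Put $Z=ne^{B^2/2}=n^{\psi+o(1)}$. The expected loss is $\bar l(\beta)=ne^{\|\beta\|^2/2}-Z\beta^\top\beta^*$.

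Fix $S\subsetneq\mathcal A^*$ and write $t=t(S)$. If $S\neq\varnothing$, the minimizer of $\bar l$ on $S$ is $\beta^S=\lambda\beta^*|_S$, where $\lambda\ge1$ solves $\lambda e^{\lambda^2(B^2-t)/2}=e^{B^2/2}$. Put $\beta^\varnothing=0$. In both cases,
$$\|\beta^S\|\le B,\qquad \|\beta^S-\beta^*\|^2\le t+\big(B-\sqrt{B^2-t}\big)^2\le2t,\qquad\nabla\bar l(\beta^S)=-Z\beta^*|_{S^c}.$$
Moreover, $\bar l(\beta^S)-\bar l(\beta^*)=ZG(t)$, where
$$G(t)=\min_{w\ge0}\Big\{e^{(w^2-B^2)/2}-w\sqrt{B^2-t}\Big\}-1+B^2.$$
Taking $w=B$ gives $G(t)\le t$. The envelope theorem gives $G'=\lambda/2\ge1/2$.

*Step 2: concentration.* Choose $q\in(1,2]$ with $q\rho^2<1$. Let $\mu_i^S=e^{x_i^\top\beta^S}$, $h=\beta^S-\beta^*$ and
$$V_i=(1+\|x_{i,\mathcal A^*}\|^2)(\mu_i+\mu_i^S).$$
A Gaussian integral gives
$$(n\,\mathbb EV_i^q)^{1/q}\le n^{1/q+q\rho^2+o(1)}=Zn^{-(q-1)(1/q-\rho^2)+o(1)}\le\delta Z,$$
where the expectation refers to a row before relabeling. For $j\in\mathcal A^*$, we have $(1+|x_{ij}|)|\mu_i^S-\mu_i|\le C\sqrt t\,V_i$. Also $\mu_i\phi(x_i^\top h)\le CtV_i$.

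Independent centered variables satisfy $\mathbb E|\sum_iY_i|^q\le2\sum_i\mathbb E|Y_i|^q$ (von Bahr and Esseen, 1965). This controls the sum in (1) and the true coordinates of $X^\top(\mu^S-\mu)$. By independence, the noise coordinates are at most
$$C\sqrt L\|\mu^S-\mu\|\le C\sqrt L\|\mu^S-\mu\|_q\le\delta Z\sqrt t.$$
By (C3), $\|X^\top W\|_\infty\le\delta Z\sqrt t$. There are boundedly many sets $S$, so with high probability all of them satisfy $\sum_i\mu_i^S\le LZ$ and
$$\big\|\nabla l_n(\beta^S)+Z\beta^*|_{S^c}\big\|_\infty\le\delta Z\sqrt t,\qquad|l_n(\beta^S)-l_n(\beta^*)-ZG(t)|\le\delta Zt. \tag{3}$$

*Step 3: empirical fits.* Let $|\mathcal A|\le s^*$, $\mathcal A\ne\mathcal A^*$ and $S=\mathcal A\cap\mathcal A^*$. Then $l_n(\hat\beta_{\mathcal A})\le l_n(\beta^S)\le l_n(\beta^*)+2Zt$. Since $t\le CL$, Lemma S1(d) gives $\|\hat\beta_{\mathcal A}-\beta^S\|\le n^{o(1)}\sqrt t$.

On $\mathcal A$, the entries of $\nabla l_n(\beta^S)$ are at most $\delta Z\sqrt t$ in absolute value. Convexity therefore gives $0\le l_n(\beta^S)-l_n(\hat\beta_{\mathcal A})\le\delta Zt$, and so
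$$l_n(\hat\beta_{\mathcal A})-l_n(\beta^*)=Z\{G(t(\mathcal A))+O(\delta\,t(\mathcal A))\}. \tag{4}$$
By the score equations and (2),
$$\sum_i\Big(\sqrt{\hat\mu_i}-\sqrt{\mu_i^S}\Big)^2\le\sum_i\hat\mu_i\,\phi\big(x_i^\top(\beta^S-\hat\beta_{\mathcal A})\big)=l_n(\beta^S)-l_n(\hat\beta_{\mathcal A}).$$
The Cauchy–Schwarz inequality now yields $\|\hat\mu-\mu^S\|_1\le\delta Z\sqrt t$. With (3) and Lemma S1(a), the gradient at $\hat\beta_{\mathcal A}$ satisfies
$$\big\|d+Z\beta^*|_{\mathcal A^c}\big\|_\infty\le\delta Z\sqrt{t(\mathcal A)}. \tag{5}$$

*Step 4: the path.* Let $b_1\ge\dots\ge b_{s^*}$ be the squared nonzero coefficients, and put $t_s=\sum_{k>s}b_k$. We show by induction that
$$t(\hat{\mathcal A}_s)\le t_s+\delta b_{s+1}\qquad(0\le s<s^*).$$
This is trivial for $s=0$. Given the bound at $s$, (5) shows that the forward step adds a variable with $\beta_j^{*2}\ge(1-\delta)b_{s+1}$. The resulting set $\mathcal A'$ has $t(\mathcal A')\le t_{s+1}+\delta b_{s+1}$.

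Suppose $s+1<s^*$. Either $t(\mathcal A')=t_{s+1}$, or $t(\mathcal A')-t_{s+1}\ge b_{s+1}-b_{s+2}$, which forces $b_{s+2}\ge b_{s+1}/2$. In both cases $t(\mathcal A')\le t_{s+1}+\delta b_{s+2}$. Splicing does not increase the loss, so (4) and $G'\ge1/2$ give $t(\hat{\mathcal A}_{s+1})\le(1+\delta)t(\mathcal A')$. This closes the induction.

If $s+1=s^*$, then $t(\mathcal A')<b_{s^*}$, so $\mathcal A'=\mathcal A^*$. By Theorem 1(i), no exchange is accepted and $F$ selects this set. ∎

### S4 Proof of Theorem 3

Let $\eta>0$ be small, depending only on $s^*$, and put $a_0=1/\eta$ and $R=\sqrt{2\log p}$. In this proof, $\omega$ denotes a bound $C\eta^c$ whose constants depend only on $s^*$. It is enlarged a bounded number of times, so all its values are small when $\eta$ is.

Let $E$ be the event that $\sum_{i>k}\mu_i\le\eta\mu_k$ for all $k\le s^*+1$. By Lemma S2(a),
$$\liminf\mathbb P(E)\ge\kappa:=\mathbb P\Big(\sum_{i=k+1}^\infty(\Gamma_k/\Gamma_i)^{(1+\rho)/2}\le\eta\ \text{ for all }k\le s^*+1\Big).$$
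The series converge almost surely, and dominated convergence gives $\kappa\to1$ as $\rho\to\infty$. Given $(\Gamma_i)_{i\ge s^*+2}$, the earlier points are uniform order statistics on $(0,\Gamma_{s^*+2})$. Their successive ratios can thus be arbitrarily small with positive probability, so $\kappa>0$.

We work on $E$ and on the following events of high probability.

1. For $k\le s^*+1$, $y_k=n^{2\rho+o(1)}$ and $\sum_{i>k}y_i\le2\eta y_k$. On $E$ this follows from Lemma S2.
2. Every column satisfies $x_{ij}^2+x_{i'j}^2\le(1+3\eta)R^2$ for all $i\ne i'$. The failure probability is at most $n^2p^{-3\eta}\to0$. Entries of true columns are at most $2\sqrt L\le2\sqrt\eta R$ in absolute value.
3. For each $k\le s^*+1$, at least $s^*$ noise columns satisfy $x_{kj}\ge(1-\eta)R$ and $|x_{ij}|\le n^{-1/(2s^*)}$ for all $i<k$. Their number is binomial with mean at least $p^{\eta-o(1)}n^{-1/2}\to\infty$.

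Call $X_j$ a *$k$-spike* if $|x_{kj}|\ge(1-\omega)R$. By item 2, a spike is a noise column whose other entries are at most $\omega R$ in absolute value. Let $\mathcal A=\{j_1,\dots,j_s\}$ with $0\le s\le s^*$, where $X_{j_k}$ is a $k$-spike. We show that splicing leaves $\mathcal A$ unchanged and that the next forward step adds an $(s+1)$-spike. The theorem then follows by induction.

*Step 1: the fit.* The first $s$ rows of $X_{\mathcal A}/R$ are within $\omega$ of a diagonal sign matrix. We may therefore use $\theta=(x_k^\top\beta)_{k\le s}$ as the parameter, with $x_i^\top\beta=q_i^\top\theta$ and $\|q_i\|_1\le\omega$ for $i>s$.

On the box $\max_k|\theta_k-\log y_k|\le1$, we have $\sum_{i>s}e^{q_i^\top\theta}\le n^{1+3\omega\rho}\le n^{3\rho/2}$. Hence
$$\Big|\frac{\partial l_n}{\partial\theta_k}-(e^{\theta_k}-y_k)\Big|\le\omega y_{s+1}.$$
Each partial derivative is positive on its upper face and negative on its lower face. The minimizer over the box is thus interior, and by convexity it is the fit. With $e_k$ denoting the $k$-th unit vector, we obtain
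$$\hat\mu_k\asymp y_k\ \ (k\le s),\qquad\sum_{i>s}\hat\mu_i\le n^{3\rho/2},\qquad\|y-\hat\mu-y_{s+1}e_{s+1}\|_1\le\omega y_{s+1}. \tag{6}$$
For $k\le s$ we have $D_k\le|y_k-\hat\mu_k|$, because $\phi(v)\le|e^v-1|$ on $[-1,1]$. For $i>s$ we have $D_i\le\hat\mu_i+4\rho Ly_i$. Consequently,
$$D(\hat\beta_{\mathcal A})\le\omega\rho Ly_s\qquad(s\ge1). \tag{7}$$

*Step 2: the forward step.* By (6) and item 2, every column satisfies $\big||d_j|-y_{s+1}|x_{s+1,j}|\big|\le\omega Ry_{s+1}$. By item 3, the maximizer of $|d_j|$ is an $(s+1)$-spike.

*Step 3: splicing.* Let $s\ge1$. The columns in item 3 with $k=s+1$ are inactive. By (6), they have $|d_j|\ge Ry_{s+1}/2$ and $H_j\le n^{2\rho-c}$. Every column proposed by Algorithm 1 therefore has $\zeta_j\ge n^{2\rho+c/2}$. Since all $|d_j|\le n^{2\rho+o(1)}$, a proposed column has $H_j\le n^{2\rho-c/3}$. By (6) again, it satisfies $|x_{kj}|\le\delta$ for all $k\le s$.

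Suppose that a candidate with fit $\tilde\beta$ is accepted, and let $j_m$ be a discarded variable. Then $\tilde\beta$ also satisfies the bound (7). By (2),
$$|x_k^\top\tilde\beta-2\rho L|\le\omega\rho L\qquad\text{for every }k\le s. \tag{8}$$
Lemma S1(d) gives $\|\tilde\beta\|\le n^{o(1)}$, so the new columns contribute $o(1)$ to these $s$ predictors. Any combination $v$ of the retained spikes satisfies $|v_m|\le\omega\max_{k\le s}|v_k|$. This contradicts (8). ∎

### S5 Proof of Theorem 4

Write $\langle v,w\rangle=\sum_k\pi_kv_kw_k$, with associated norm $\|\cdot\|_\pi$ and cosine $\cos(\cdot,\cdot)$. The vectors $v_{\le m}$ and $v_{>m}$ retain the indicated coordinates. For a nearly complete set $\mathcal A$, put
$$h=\hat\beta_{\mathcal A}-\beta^*,\qquad v=Xh,\qquad w_m=\|v_{\le m}\|_\pi/\|v\|_\pi.$$
Let $\sigma=\min\{1,(\rho-1)/4\}$, and fix $\alpha\in(0,1/4)$ with $\alpha\rho<\sigma$. Set $m_1=\lceil L^{1-2\alpha}\rceil$ and $m_2=\lceil L\log L\rceil$. The estimates in Steps 1–4 are uniform in $\mathcal A$.

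*Step 1: sacrifices are cosines.* Comparing $\hat\beta_{\mathcal A}$ with $\beta^*|_{\mathcal A}$ in (1) gives
$$l_n(\hat\beta_{\mathcal A})-l_n(\beta^*)\le n^{2\rho+o(1)}t(\mathcal A). \tag{9}$$
We have $\|h\|\ge\beta_{\min}\ge n^{-1/2}$, so Lemma S1(d) gives $\|h\|\le\delta$. Thus $\hat\mu_k=(1+O(\delta))\mu_k$. By Lemma S2(c) and $\rho>1$,
$$\sum_k|\hat\mu_k-y_k-\mu_kv_k|\le CLM\|h\|^2+\|W\|_1\le\delta M\|h\|.$$
Lemma S1(c) gives $\|v\|_\pi\ge n^{-o(1)}\|h\|$ and $\|X_j\|_\pi\ge n^{-o(1)}$. Therefore, for all $j$,
$$d_j=M\{\langle X_j,v\rangle+O(\delta\|v\|_\pi)\},\qquad \frac{|d_j|}{\sqrt{H_j}}=\sqrt M\|v\|_\pi\{|\cos(X_j,v)|+O(\delta)\}. \tag{10}$$
The score equations imply $(Bu+h)^\top d=0$. Since $\|v\|_\pi\le\delta$, it follows that $|\langle g,v\rangle|\le\delta\|v\|_\pi$. By Lemma S2(c),
$$|\langle\mathbf 1,v\rangle|\le L^{-1+o(1)}\|v\|_\pi. \tag{11}$$

*Step 2: omitted true variables.* Such a variable is one of at most $s^*$ fixed indices with $|u_j|\le\delta$. Up to an entrywise error $\delta$, its column is standard Gaussian and independent of $g$. Put $\bar x=\langle X_j,\mathbf 1\rangle$, whose conditional standard deviation is at least $\pi_1/2$. Markov's inequality, Gaussian anti-concentration and Lemma S2(b) give, with high probability,
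$$L^{-o(1)}\le|\bar x|\le\|X_j\|_\pi\le L^{o(1)},\qquad\|(X_j-\bar x\mathbf 1)_{>m_1}\|_\pi^2\le L^{o(1)}m_1^{1-\rho}.$$
In particular, $\|X_j-\bar x\mathbf 1\|_\pi\le(1-\gamma)\|X_j\|_\pi$ for some $\gamma=L^{-o(1)}$. Decompose
$$\langle X_j,v\rangle=\langle X_j-\bar x\mathbf 1,v_{\le m_1}\rangle+\langle X_j-\bar x\mathbf 1,v_{>m_1}\rangle+\bar x\langle\mathbf 1,v\rangle.$$
The Cauchy–Schwarz inequality and (11) yield
$$|\cos(X_j,v)|\le(1-\gamma)w_{m_1}+L^{-\sigma+o(1)}. \tag{12}$$

*Step 3: the error is visible on the first $m_2$ rows.* Let $Q_m=m^{-1}\sum_{k\le m}v_k^2$. With high probability $\max_kg_k^2\le2g_{m_2}^2$. Lemma S1(b) then gives $Q_m\le3Q_{m_2}$ for all $m\ge m_2$. The weights decrease, so summation by parts and Lemma S2(b) give
$$\|v_{>m_2}\|_\pi^2\le3Q_{m_2}\Big(m_2\pi_{m_2}+\sum_{k>m_2}\pi_k\Big)\le L^{o(1)}m_2\pi_{m_2}Q_{m_2}\le L^{o(1)}\|v_{\le m_2}\|_\pi^2.$$
Hence $w_{m_2}\ge L^{-o(1)}$.

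*Step 4: noise variables.* Fix $\mathcal A$, and condition on $y$ and the columns in $\mathcal A\cup\mathcal A^*$. This determines $\pi$ and $v$. The other columns are independent with the standard Gaussian law $\nu$ on $\mathbb R^n$. Define
$$\mathcal K=\Big\{e:\ \max_{k\le m_1}|e_k|\le L^{-\rho},\quad\|e_{>m_1}\|_\pi^2\le2\sum_{k>m_1}\pi_k,\quad\langle e,v\rangle\ge0\Big\}.$$
Independence, Markov's inequality and symmetry give $\nu(\mathcal K)\ge\frac14(L^{-\rho}/3)^{m_1}=p^{-o(1)}$.

For $m\in\{m_1,m_2\}$, let $f=L^{(1-\alpha)/2}v_{\le m}/\|v_{\le m}\|$. (If $v_{\le m}=0$, this value of $m$ is not needed.) Applying the Cauchy–Schwarz inequality to the density of a Gaussian shift gives
$$\nu(f+\mathcal K)\ge e^{-\|f\|^2}\nu(\mathcal K)^2=p^{-o(1)}.$$
So at least $p^{1-o(1)}$ columns lie in $f+\mathcal K$, except with probability $\exp(-p^{1-o(1)})$. A union bound makes this simultaneous over all $\mathcal A$ and both values of $m$.

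By Lemma S2(b), every $e\in\mathcal K$ has $\|e\|_\pi^2\le L^{o(1)}m_1^{1-\rho}$, while $\|f\|_\pi^2\ge L^{1-\alpha}\pi_m$. Therefore
$$\cos(f+e,v)\ge\frac{w_m}{1+\|e\|_\pi/\|f\|_\pi},\qquad\frac{\|e\|_\pi^2}{\|f\|_\pi^2}\le L^{-\alpha+o(1)}\Big(\frac m{m_1}\Big)^{\rho}.$$
Use Step 3 and take the better value of $m$. This gives $p^{1-o(1)}$ noise columns whose cosine is at least
$$c_{\mathcal A}=\max\big\{(1-L^{-\alpha/3})w_{m_1},\ L^{-\alpha\rho}\big\}.$$
Since $\alpha\rho<\sigma$ and $\gamma=L^{-o(1)}$, the bound (12) is at most $(1-\gamma/2)c_{\mathcal A}$ for large $n$. The gap $\gamma c_{\mathcal A}/2$ is much larger than $\delta$, so (10) proves (i).

*Step 5: the true set cannot be entered.* The loss never increases along a run. By (9) and Lemma S1(d), once a nearly complete set has been visited, every later set $\mathcal A\ne\mathcal A^*$ of size at most $s^*$ is nearly complete with $\epsilon/2$ in place of $\epsilon$. Part (i), applied with $\epsilon/2$, rules out a splice from such a set into $\mathcal A^*$.

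It remains to rule out a forward step from a nearly complete $\mathcal A=\mathcal A^*\setminus\{j\}$. Here $v$ lies in the span of $g/g_1$ and $s^*-1$ standard Gaussian columns independent of $g$. These $s^*$ columns have $\pi$-norm at most $L^{o(1)}$. Their first $s^*$ rows converge in law to an almost surely invertible matrix. Hence $\|v_{\le s^*}\|\ge L^{-o(1)}\|v\|_\pi$ with high probability.

The noise columns are independent of $(\pi,v)$, so with high probability
$$\max_{k\notin\mathcal A^*}|\langle X_k,v\rangle|\ge\sqrt{\log p}\;\pi_{s^*}\|v_{\le s^*}\|\ge L^{1/2-o(1)}\|v\|_\pi.$$
By Step 2, $|\langle X_j,v\rangle|\le L^{o(1)}\|v\|_\pi$. By (10), the forward step chooses a noise variable. This proves (ii).

*Step 6: the first variable.* Suppose $t(\{j_0\})\le n^{-\epsilon}$. At $\beta=0$, Lemma S2(c) gives $|d_j|=M\{|\langle X_j,\mathbf 1\rangle|+O(\delta)\}$. Since $X_{j_0}=\pm g+O(\delta)$ entrywise, the same lemma gives $|\langle X_{j_0},\mathbf 1\rangle|\sim\sqrt{2L}$.

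Given $g$, each other $\langle X_j,\mathbf 1\rangle$ is Gaussian with mean $O(\delta)$ and variance at most $\sum_k\pi_k^2\le\pi_1$. With high probability, their largest absolute value is at most $(1+o(1))\sqrt{2a\pi_1L}$. By Lemma S2(a), $\pi_1\le(1+\mu_2/\mu_1)^{-1}$ is bounded away from one in probability. For $a\le1$, the first forward step therefore selects $j_0$ with high probability. Part (iii) now follows from (ii). ∎

### S6 Proof of Theorem 5

By Theorem 1(i), it suffices that $\mathcal A^*$ is a candidate. For $\rho<1$ this follows from Theorem 2. For $\rho\ge1$ we use the independence argument of Tropp and Gilbert (2007).

Let $I$ be the set of the $m$ retained rows. By Bernstein's inequality, with high probability $|W_i|\le L(1+\sqrt{\mu_i})$ for all $i$. Since $g_m\sim\sqrt{2L}$, both $y_i$ and $\mu_i$ are at least $n^{2\rho-o(1)}$ on $I$. Hence, by (C3), every $i\in I$ satisfies
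$$g_i\ge1,\qquad|\log y_i-x_i^\top\beta^*|\le n^{-\rho+o(1)}\le\delta\beta_{\min}.$$

Fix $S\subsetneq\mathcal A^*$, and restrict $X$ to the rows in $I$. Let $\beta^*-h$ be the least-squares fit on $S$, with residual $r$. Lemma S1(b) gives $\|Xh\|^2\ge m\,t(S)/2$, and therefore $\|r-Xh\|\le\delta\|Xh\|$. Since $X_S^\top r=0$,
$$(1-o(1))\|r\|^2\le r^\top Xh=\sum_{j\in\mathcal A^*\setminus S}\beta_j^*X_j^\top r\le\sqrt{s^*t(S)}\max_{j\in\mathcal A^*\setminus S}|X_j^\top r|.$$
Some omitted true variable thus has $|X_j^\top r|\ge c\sqrt m\|r\|\ge cL\|r\|$.

The noise columns are independent of $(I,r)$, so with high probability they all satisfy $|X_j^\top r|\le C\sqrt L\|r\|$. This holds simultaneously for the boundedly many sets $S$. The first $s^*$ steps therefore select exactly $\mathcal A^*$. ∎

## References

- Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
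- Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. R. Stat. Soc. B* 75.
- Jia, J., Xie, F. and Xu, L. (2017). Sparse Poisson regression with penalized weighted score function. arXiv:1703.03965.
- Lee, J., Chae, M. and Martin, R. (2024). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
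- Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.
- Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.* 108.
- Tang, B., Zhu, J., Zhu, J., Wang, X. and Zhang, H. (2023). A consistent and scalable algorithm for best subset selection in single index models. arXiv:2309.06230.
- Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory* 53.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *Proc. Natl. Acad. Sci.* 117.
- Zhu, J., Zhu, J., Tang, B., Chen, X., Lin, H. and Wang, X. (2023). Best-subset selection in generalized linear models: a fast and consistent algorithm via splicing technique. arXiv:2308.00251.
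- Zhu, J., Zhu, J., Wang, Z., Tang, B., Lin, H. and Wang, X. (2024). Sparsity-constraint optimization via splicing iteration. arXiv:2406.12017.
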